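# Resilient Output Formation Tracking Under FDI Sensor Attacks: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Hu (arXiv:2105.02427, Theorem 2) assert that linear followers with $(A_i,C_iA_i)$ observable track a time-varying output formation exponentially under every false data injection (FDI) sensor attack with bounded derivative. This assertion is false, so it cannot be proved at full strength. We prove a sharp replacement under the same assumptions on the agents, the network and the leader estimator. Suppose that the attack derivative stays within $g(t)$ of an unknown constant, where $g$ is positive and nonincreasing. Then some deterministic, causal, well-posed controller gives exponential tracking for all initial states and all such attacks if and only if every $A_i$ is Hurwitz or $g$ decays exponentially. Sufficiency follows from one linear cascade, with no adaptive law. Necessity follows from an attack that hides a nondecaying mode.

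## I. Introduction

In output formation tracking, each follower must keep a prescribed, possibly moving, offset from a leader. The usual design estimates the leader's state over the network and feeds this estimate to a local regulator [2], [3]. When the local sensors are attacked, a follower must also separate its own motion from the injected signal.

Feng and Hu [1] attempt this separation with an augmented observer and an adaptive compensation signal. Their main result, [1, Thm. 2], claims exponential tracking over switching digraphs for all attacks with bounded derivative. Later work on correlated unbounded attacks aims at ultimate boundedness [4]. We know of no earlier correction of [1].

Limits on secure estimation are commonly proved by exhibiting indistinguishable trajectories [5], [6], and we use the same idea. The closest negative results we know are [7] and [8]. By [7, Prop. 1], a Luenberger observer is robust against stealthy attacks on all sensors only if the plant is Hurwitz. The constraint there is on the innovation, not on the injected signal. In [8], certain regret bounds involving the pathlength of the measurement noise are shown to be unattainable for unstable plants. On the positive side, multiple-integral observers are a known way to reject unbounded output disturbances [9], and our observer is of that type.

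**This paper does not prove [1, Thm. 2] as stated, because that statement is false.** Under the assumptions of [1] on the agents, the network and the leader estimator, the contributions are as follows.

- The adaptive signal of [1] is replaced by one integrator. The tracking error is then bounded under every attack with bounded derivative. It decays exponentially if that derivative converges exponentially, as it does for the ramps simulated in [1] (Theorem 2).
- If one follower is not Hurwitz, every deterministic, causal, well-posed controller fails to track from some initial state under some arbitrarily small smooth perturbation of a ramp (Theorem 3).
- These two results determine exactly which nonincreasing bounds on the attack derivative permit exponential tracking (Theorem 4).

Section II formulates the problem, and Section III proves the results. Section IV treats several leaders. Section V gives examples, including a closed-form counterexample to [1, Thm. 2], and Section VI concludes.

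## II. Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\otimes$ is the Kronecker product. A signal $v$ *decays exponentially* if $\|v(t)\|\le ce^{-\nu t}$ on $[0,\infty)$ for some $c,\nu>0$, which may depend on $v$.

We use two textbook facts [10]. A pair $(A,C)$ is observable if and only if no complex eigenvector of $A$ lies in $\ker C$. For an observable pair, some $G$ makes $A-GC$ Hurwitz.

*Graph theory:* The leader is node $0$ and the followers are nodes $1,\dots,N$. The edge from $j$ to $i$ has weight $w_{ij}\ge0$, with $w_{ii}=0$. Define $H\in\mathbb R^{N\times N}$ by $H_{ii}=\sum_{j=0}^Nw_{ij}$ and $H_{ij}=-w_{ij}$ for $j\ne i$. If the graph has a spanning tree rooted at $0$, then $H$ is a nonsingular M-matrix. Hence $\Theta H+H^T\Theta>0$ for some diagonal $\Theta>0$ [11, Ch. 6].

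### B. Heterogeneous Linear Agents

The followers, the leader and the formation offsets satisfy

$$
\begin{aligned}
\dot x_i&=A_ix_i+B_iu_i, & y_i&=C_ix_i\in\mathbb R^p,\\
\dot x_0&=A_0x_0, & y_0&=C_0x_0,\\
\dot h_i&=A_{hi}h_i, & y_{hi}&=C_{hi}h_i .
\end{aligned}\tag{1}
$$

As in [1], $(A_i,B_i)$ is stabilizable, $(A_0,C_0)$ is detectable, and there are matrices with

$$
\begin{aligned}
X_iA_0&=A_iX_i+B_iU_i, & C_iX_i&=C_0,\\
X_{hi}A_{hi}&=A_iX_{hi}+B_iU_{hi}, & C_iX_{hi}&=C_{hi}.
\end{aligned}\tag{2}
$$

The tracking error is $e_i=y_i-y_{hi}-y_0$.

### C. Switching Communication Network

A piecewise constant signal $\sigma(t)$ selects the graph from a finite set $\Xi_c\cup\Xi_b$. The graphs in $\Xi_c$ have a spanning tree rooted at the leader, and those in $\Xi_b$ are arbitrary. At most $N_0+t/\tau_a$ switches occur in $[0,t]$.

**Assumption 1.** There are $\pi>0$ and $t_*\ge0$ such that $T^b(t)\le\pi T^c(t)$ for $t\ge t_*$. Here $T^c(t)$ and $T^b(t)$ are the times spent in $\Xi_c$ and $\Xi_b$ during $[t_*,t)$.

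### D. FDI Attack Model

Follower $i$ measures $y_i^c=y_i+a_i$. The attack $a_i$, written $\phi_i^ay_i^a$ in [1], is locally absolutely continuous. Bounds on $\dot a_i$ are understood almost everywhere.

**Assumption 2.** The signal $a_i$ may be unbounded, but $\dot a_i$ is bounded by an unknown constant.

**Assumption 3.** Each pair $(A_i,C_iA_i)$ is observable.

Assumptions 1–3 are those of [1]. The next definition grades the attacks that they allow.

**Definition 1.** Let $g:[0,\infty)\to(0,\infty)$ be nonincreasing, with limit $g_\infty$. The class $\mathcal F(g)$ consists of the attacks $a$ for which some constant $\rho\in\mathbb R^p$ satisfies $\|\dot a(t)-\rho\|\le g(t)$ on $[0,\infty)$.

Every attack in $\mathcal F(g)$ satisfies Assumption 2. Conversely, every attack satisfying Assumption 2 lies in $\mathcal F(g)$ for some constant $g$.

### E. Main Objective

When studying follower $i$, we vary only $x_i(0)$ and $a_i$. All other initial states, including the controller's, are held fixed, as are the other attacks and $\sigma$.

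**Definition 2.** A controller is *admissible* if it is deterministic, causal and well posed. That is, for each $i$ and $T$, the input $u_i$ on $[0,T]$ is a function of $y_i^c$ on $[0,T]$ and the fixed data. Moreover, for each $x_i(0)$ and $a_i$, the closed loop has a global solution that is unique on every $[0,T]$.

Such a controller may be nonlinear, adaptive or centralized.

**Problem 1.** Given a class of attacks, find an admissible controller under which every $e_i$ decays exponentially, for all initial follower states and all attacks in the class.

## III. Resilient Time-Varying Output Formation Tracking

We first treat the leader estimator, then the local controller, and finally the converse.

### A. Distributed Leader Estimator

We keep the estimator of [1]. With $\zeta_0=x_0$, it reads

$$
\dot\zeta_i=A_0\zeta_i-K_0C_0\sum_{j=0}^Nw_{ij}^{\sigma(t)}(\zeta_i-\zeta_j).\tag{3}
$$

The errors $\tilde\xi_i=\zeta_i-x_0$, stacked into $\tilde\xi$, obey $\dot{\tilde\xi}=(I\otimes A_0-H_\sigma\otimes K_0C_0)\tilde\xi$.

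For $j\in\Xi_c$, take a diagonal $\Theta_j>0$ with $\Theta_jH_j+H_j^T\Theta_j>0$. Let $\Phi$ be the average of the $\Theta_j$, and put

$$
\lambda_m=\min_{j\in\Xi_c}\lambda_{\min}(H_j+\Theta_j^{-1}H_j^T\Theta_j),\qquad
\sigma_m=\max_{j\in\Xi_b}\|H_j+\Phi^{-1}H_j^T\Phi\|,
$$

with $\sigma_m=0$ if $\Xi_b$ is empty. Let $\mu=1$ if $|\Xi_c|=1$, and $\mu=\max_j\lambda_{\max}(\Theta_j)/\lambda_{\min}(\Theta_j)$ otherwise.

The following is [1, Thm. 1], which is correct. Its proof is the average dwell-time argument of [12], [13], also used in [1]. We add a normalization that justifies the jump factor $\mu$.

**Theorem 1.** Suppose that Assumption 1 holds. Let $P_0,Q_0,R_0>0$ and $\beta,\epsilon>0$ satisfy, with $S=C_0^TR_0^{-1}C_0$,

$$
P_0A_0+A_0^TP_0-S<-Q_0,\qquad P_0A_0+A_0^TP_0+\epsilon S<\beta P_0.\tag{4}
$$

Take $K_0=\kappa_0P_0^{-1}C_0^TR_0^{-1}$ with $\kappa_0\lambda_m>1$ and $\kappa_0\sigma_m<\epsilon$. Put $\alpha=\lambda_{\min}(Q_0)/\lambda_{\max}(P_0)$, and suppose that some $0<\eta<\eta^*<\alpha$ satisfy

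$$
\tau_a>\frac{\ln\mu}{\eta^*-\eta},\qquad \pi<\frac{\alpha-\eta^*}{\beta+\eta^*}.\tag{5}
$$

Then $\|\tilde\xi(t)\|\le c\,e^{-\eta t/2}\|\tilde\xi(0)\|$ for some constant $c$.

*Proof.* Set $W_j=\Theta_j/\lambda_{\min}(\Theta_j)$ for $j\in\Xi_c$, and $W_j=\sum_k\Theta_k/\sum_k\lambda_{\min}(\Theta_k)$ for $j\in\Xi_b$. These matrices coincide if $|\Xi_c|=1$, and otherwise lie between $I$ and $\mu I$. So a switch multiplies $V=\tilde\xi^T(W_\sigma\otimes P_0)\tilde\xi$ by at most $\mu$. Between switches,

$$
\dot V=\tilde\xi^T\big[W_\sigma\otimes(P_0A_0+A_0^TP_0)-\kappa_0(W_\sigma H_\sigma+H_\sigma^TW_\sigma)\otimes S\big]\tilde\xi .
$$

The symmetric matrix $W_j^{-1/2}(W_jH_j+H_j^TW_j)W_j^{-1/2}$ is similar to $H_j+W_j^{-1}H_j^TW_j$. Hence $W_jH_j+H_j^TW_j$ is at least $\lambda_mW_j$ on $\Xi_c$ and at least $-\sigma_mW_j$ on $\Xi_b$. By (4), $\dot V\le-\alpha V$ on $\Xi_c$ and $\dot V\le\beta V$ on $\Xi_b$.

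Assumption 1 and (5) give $\beta T^b-\alpha T^c\le-\eta^*(t-t_*)$. Therefore, for $t\ge t_*$,

$$
V(t)\le\mu^{N_0+t/\tau_a}e^{-\eta^*(t-t_*)}V(t_*)\le\mu^{N_0}e^{\eta^*t_*}e^{-\eta t}V(t_*).
$$

The interval $[0,t_*]$ only affects the constant. ∎

### B. Resilient Control Against Sensor Attacks

The local controller of [1] has the form

$$
\begin{aligned}
u_i&=K_{1i}\hat x_i+K_{2i}\zeta_i+K_{3i}h_i, & \tilde y_i&=y_i^c-C_i\hat x_i-\hat a_i,\\
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+L_i\tilde y_i, & \dot{\hat a}_i&=M_i\tilde y_i+f_i ,
\end{aligned}\tag{6}
$$

where $A_i+B_iK_{1i}$ is Hurwitz, $K_{2i}=U_i-K_{1i}X_i$ and $K_{3i}=U_{hi}-K_{1i}X_{hi}$. In place of the adaptive signal $f_i$ of [1], we follow [9] and use an integrator:

$$
\dot f_i=J_i\tilde y_i .\tag{7}
$$

Define

$$
\mathcal A_i=\begin{bmatrix}A_i&0&0\\0&0&I_p\\0&0&0\end{bmatrix},\qquad
\mathcal C_i=\begin{bmatrix}C_i&I_p&0\end{bmatrix},\qquad
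G_i=\begin{bmatrix}L_i\\M_i\\J_i\end{bmatrix}.
$$

**Proposition 1.** Under Assumption 3, some $G_i$ makes $\mathcal A_i-G_i\mathcal C_i$ Hurwitz.

*Proof.* Suppose that $v=\operatorname{col}(x,a,f)$ satisfies $\mathcal A_iv=\lambda v$ and $\mathcal C_iv=0$. From $f=\lambda a$ and $\lambda f=0$ we get $f=0$. Then $A_ix=\lambda x$ and $C_iA_ix=\lambda C_ix=-\lambda a=0$. Assumption 3 gives $x=0$, and so $a=-C_ix=0$. Thus $(\mathcal A_i,\mathcal C_i)$ is observable. ∎

**Theorem 2.** Suppose that the hypotheses of Theorem 1 and Assumption 3 hold, and apply (3) and (6).

(a) Use (7) with $\mathcal A_i-G_i\mathcal C_i$ Hurwitz. There is a constant $\Gamma_i$, independent of $g$, such that for all initial states and all $a_i\in\mathcal F(g)$,

$$
\limsup_{t\to\infty}\|e_i(t)\|\le\Gamma_i\,g_\infty .
$$

If $g$ decays exponentially, so does $e_i$.

(b) If $A_i$ is Hurwitz and one takes $L_i=0$ instead, then $e_i$ decays exponentially for all initial states and all attacks.

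*Proof.* Put $\bar x_i=x_i-X_ix_0-X_{hi}h_i$ and $\tilde x_i=x_i-\hat x_i$. By (6),

$$
u_i-U_ix_0-U_{hi}h_i=K_{1i}(\bar x_i-\tilde x_i)+K_{2i}\tilde\xi_i .
$$

Together with (2), this gives the standard regulator identities

$$
\dot{\bar x}_i=(A_i+B_iK_{1i})\bar x_i-B_iK_{1i}\tilde x_i+B_iK_{2i}\tilde\xi_i,\qquad e_i=C_i\bar x_i .\tag{8}
$$

In case (b), $\dot{\tilde x}_i=A_i\tilde x_i$. Both inputs of the Hurwitz system (8) then decay exponentially, and so does $e_i$.

In case (a), take $\rho$ from Definition 1 and put $\varrho_i=\operatorname{col}(\tilde x_i,\ a_i-\hat a_i,\ \rho-f_i)$. Since $\tilde y_i=\mathcal C_i\varrho_i$,

$$
\dot\varrho_i=(\mathcal A_i-G_i\mathcal C_i)\varrho_i+\operatorname{col}(0,\ \dot a_i-\rho,\ 0).\tag{9}
$$

Equations (8) and (9) form a block triangular Hurwitz system with inputs $\tilde\xi_i$ and $\dot a_i-\rho$. Variation of constants and Theorem 1 yield

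$$
\|e_i(t)\|\le c_0e^{-\nu t}+c_1\int_0^te^{-\nu(t-s)}g(s)\,ds .
$$

Here $\nu\in(0,\eta/2)$ and $c_1$ depend only on the design, while $c_0$ also depends on the initial errors. Both claims follow, with $\Gamma_i=c_1/\nu$. ∎

**Remark 1.** The controller uses neither $\rho$ nor $g$. In case (b), the input does not depend on $M_i$ or $f_i$. That case therefore covers the algorithm of [1] with $L_i=0$ and $M_i=I$.

### C. Limits of Resilience

We now show that the restrictions in Theorem 2 are necessary. Define

$$
m_i(t)=C_ie^{A_it}x_i(0)+a_i(t).
$$

**Lemma 1.** Under an admissible controller, $e_i(T)+a_i(T)$ is determined by $m_i$ on $[0,T]$.

*Proof.* We have $y_i^c(t)=m_i(t)+\int_0^tC_ie^{A_i(t-s)}B_iu_i(s)\,ds$. Thus $x_i(0)$ and $a_i$ enter the closed-loop equations for $(u_i,y_i^c)$ only through $m_i$. By causality and uniqueness, $m_i$ on $[0,T]$ determines $y_i^c(T)$. Finally, $e_i+a_i=y_i^c-y_{hi}-y_0$. ∎

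**Theorem 3.** Suppose that Assumption 3 holds, that $A_i$ has an eigenvalue $\lambda$ with $\gamma=\operatorname{Re}\lambda\ge0$, and that $g$ does not decay exponentially. Put $c=e^{-\gamma}/(9+3|\lambda|)$. For every admissible controller and every $\rho\in\mathbb R^p$, there are an initial state $x_i(0)$ and a smooth attack

$$
a_i(t)=\rho t+b(t),\qquad \|b(t)\|+\|\dot b(t)\|\le g(t),\tag{10}
$$

such that $e_i$ does not decay exponentially and $\limsup_{t\to\infty}\|e_i(t)\|\ge c\,g_\infty$.

*Proof.* Let $v$ be an eigenvector for $\lambda$. By Assumption 3, $C_iv\ne0$. Multiply $v$ by a complex scalar so that $\max_{|\omega|=1}\|\operatorname{Re}(\omega C_iv)\|$ equals $2c$ and is attained at $\omega=1$. Put $z=\operatorname{Re}v$ and

$$
\psi(t)=C_ie^{A_it}z=\operatorname{Re}(e^{\lambda t}C_iv).
$$

For all real $t$,

$$
\|\psi(0)\|=2c,\qquad\|\psi(t)\|\le2ce^{\gamma t},\qquad\|\dot\psi(t)\|\le2c|\lambda|e^{\gamma t}.\tag{11}
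$$

*Case (i): $\gamma=0$ and $g_\infty>0$.* Consider the two runs with $x_i(0)=\pm g_\infty z$ and $b=\mp g_\infty\psi$. Both satisfy (10), and both have $m_i(t)=\rho t$. By Lemma 1, their tracking errors differ by $2g_\infty\psi$. This function is periodic and has norm $4cg_\infty$ at $t=0$. So one of the runs has $\limsup\|e_i\|\ge2cg_\infty>0$.

*Case (ii): $\gamma>0$ or $g_\infty=0$.* Now $g(t+1)e^{-\gamma t}\to0$. Choose positive times $t_1,t_2,\dots$ such that, with $d_k=g(t_k+1)$,

$$
t_{k+1}\ge t_k+1,\qquad d_{k+1}e^{-\gamma t_{k+1}}\le\tfrac13d_ke^{-\gamma t_k},\qquad d_k\ge e^{-t_k/k}.\tag{12}
$$

The first two conditions hold for all large $t_{k+1}$. For each $k$, the third holds for arbitrarily large $t_k$, since $g$ does not decay exponentially.

Take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\dot\chi|\le2$. For signs $s_k=\pm1$, set

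$$
x_i(0)=\sum_ks_kd_ke^{-A_it_k}z,\qquad b(t)=-\sum_ks_kd_k\,(\chi\psi)(t-t_k).
$$

By (12), the first series converges, and the second converges locally uniformly with all its derivatives.

To check (10), fix $t$ and let $k$ be the first index with $t<t_k+1$. The earlier terms and their derivatives vanish at $t$. Hence (11) and (12) give

$$
\|b(t)\|+\|\dot b(t)\|\le2c(3+|\lambda|)\sum_{j\ge k}d_je^{\gamma(t-t_j)}\le3c(3+|\lambda|)e^{\gamma}d_k=d_k\le g(t).
$$

The attack conceals the sign $s_k$ until time $t_k$. Indeed,

$$
m_i(t)=\rho t+\sum_js_jd_j\,\big((1-\chi)\psi\big)(t-t_j),
$$

and the terms with $j\ge k$ vanish on $[0,t_k]$. By Lemma 1, the vector $F_k=e_i(t_k)+b(t_k)$ depends only on $s_1,\dots,s_{k-1}$. Moreover,

$$
e_i(t_k)=F_k+s_kd_k\psi(0)+\sum_{j>k}s_jd_j\psi(t_k-t_j).
$$

Choose the signs in turn so that $\|F_k+s_kd_k\psi(0)\|\ge2cd_k$. One of the two signs always works, by the triangle inequality. The last sum has norm at most $2cd_k\sum_{l\ge1}3^{-l}=cd_k$. Therefore

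$$
\|e_i(t_k)\|\ge cd_k\ge c\max\{g_\infty,\ e^{-t_k/k}\}\qquad\text{for all }k,
$$

which proves both claims. ∎

Theorems 2 and 3 together give the corrected form of [1, Thm. 2].

**Theorem 4.** Suppose that the hypotheses of Theorem 1 and Assumption 3 hold.

(a) Problem 1 is solvable for $\mathcal F(g)$ if and only if every $A_i$ is Hurwitz or $g$ decays exponentially.

(b) Problem 1 is solvable for the class in Assumption 2 if and only if every $A_i$ is Hurwitz. Otherwise no admissible controller can even guarantee that all $e_i$ tend to zero.

*Proof.* Theorem 2 gives sufficiency. Theorem 3 gives necessity, with $g$ constant in (b). ∎

For $\rho\neq0$ the attack (10) is unbounded. So the conclusion is unchanged if Assumption 2 is read as requiring unbounded attacks.

**Remark 2.** The algorithm of [1] is admissible. With $\bar C_i=[\,C_i\ \ I_p\,]$, its compensation law [1, Eq. (39)] reduces to

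$$
r_i=\bar C_iP_i\bar C_i^T\tilde y_i,\qquad
f_{ij}=\frac{\hat\varepsilon_{ij}\,r_{ij}}{\sqrt{r_{ij}^2+\vartheta_{ij}^2}},\qquad
\dot{\hat\varepsilon}_{ij}=\frac{r_{ij}^2}{\sqrt{r_{ij}^2+\vartheta_{ij}^2}},
$$

where $\vartheta_{ij}(t)>0$ is a decaying exponential. This law uses only measured signals. The closed-loop vector field is locally Lipschitz in the state and has linear growth. Hence Theorem 3 applies for every $P_i$ and every choice of gains.

**Remark 3.** The proof in [1] fails in its Proposition 2, at two points.

First, it requires $P_{\varrho i}=\bar C_i^T\bar C_iP_i\bar C_i^T\bar C_i$ to satisfy $P_{\varrho i}A_{\varrho i}+A_{\varrho i}^TP_{\varrho i}<0$, where $A_{\varrho i}$ is its observer error matrix. This quadratic form vanishes on the nonzero subspace $\ker\bar C_i$. So no system admits such a $P_i$.

Second, it infers exponential decay from an inequality of the form $v(t)+\int_0^tv\le d$. The function $v(t)=(1+t)^{-2}$ satisfies this with $d=1$ and does not decay exponentially.

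## IV. Formation-Containment Tracking With Several Leaders

Let the leaders satisfy $\dot x_k=A_0x_k$ for $k\in\mathbb L$. Let the target be a fixed convex combination $x_0=\sum_k\omega_kx_k$, so that $\dot x_0=A_0x_0$.

Theorem 3 holds unchanged for any edge weights. Its proof uses only that the reference signal is independent of $x_i(0)$ and $a_i$. Thus [1, Thm. 4] also fails whenever a follower is not Hurwitz.

For a positive result, suppose that in every graph the leader weights have the form $w_{ik}=\omega_kw_{i0}$. Then

$$
\sum_{k\in\mathbb L}w_{ik}(\zeta_i-x_k)=w_{i0}(\zeta_i-x_0),
$$

so the multi-leader estimator is exactly (3). Theorems 1, 2 and 4 apply whenever this single-leader network satisfies their hypotheses.

## V. Examples

### A. A Closed-Form Counterexample

Take one follower, permanently linked to the leader, with

$$
A_1=A_0=A_{h1}=A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad B_1=C_1=C_0=C_{h1}=I .
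$$

Assumptions 1 and 3 hold, and (2) is solved by $X_1=X_{h1}=I$ and $U_1=U_{h1}=0$. Choose $K_{11}=-A-I$, $L_1=2I$ and $M_1=A$. Then $A_1+B_1K_{11}=-I$, and the observer error matrix of [1] is

$$
A_{\varrho1}=\begin{bmatrix}A-2I&-2I\\-A&-A\end{bmatrix},\qquad (A_{\varrho1}+I)^2=0 .
$$

Both Hurwitz conditions of [1, Thm. 2] are therefore met.

Run the algorithm of [1] with $x_0$, $h_1$ and all controller states initially zero. The leader estimate is then exact for any $K_0$. Take

$$
x_1(0)=z\ne0,\qquad a_1(t)=-e^{At}z .
$$

Here $\|\dot a_1\|\equiv\|z\|$, so Assumption 2 holds. In the unique solution, $x_1(t)=e^{At}z$, while the measurement, the input and all controller states stay at zero. Hence $\|e_1(t)\|=\|z\|$ for all $t$.

For unbounded attacks, take $\rho\ne0$ and compare the runs $(x_1(0),a_1)=(0,\rho t)$ and $(z,\rho t-e^{At}z)$. By Lemma 1 their errors differ by $e^{At}z$, so at least one error does not tend to zero.

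### B. The Followers Simulated in [1]

The first three followers in [1, Sec. V] have $C_i=I$ and an invertible $A_i$ with eigenvalue $1$. They are attacked by ramps. Fix any admissible controller and any $d>0$. By Theorem 3, some initial state and some perturbation $b$ of the ramp, with $\|b\|+\|\dot b\|\le d$, give $\limsup\|e_i\|\ge d/(12e)$.

For exact ramps, Theorem 2(a) gives exponential tracking whenever the estimator satisfies Theorem 1. Suitable gains are

$$
L_i=(A_i+I)^3A_i^{-2},\qquad M_i=-3A_i^{-1}-A_i^{-2},\qquad J_i=-A_i^{-1}.
$$

Indeed, all blocks commute, so

$$
\det(sI-\mathcal A_i+G_i\mathcal C_i)=\det\big[(sI-A_i)(s^2I+sM_i+J_i)+s^2L_i\big]=(s+1)^6 .
$$

## VI. Conclusion

Under the assumptions of [1], exponential tracking against all sensor attacks with bounded derivative is possible exactly when all followers are open-loop stable. For other followers, one extra integrator gives an ultimate error of order $g_\infty$ on $\mathcal F(g)$, and no admissible controller improves this order. The same design tracks exponentially on every class $\mathcal F(g)$ on which any admissible controller can.

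## References

[1] Z. Feng and G. Hu, "Resilient time-varying output formation tracking of linear multi-agent systems against unbounded FDI sensor attacks and unreliable digraphs," arXiv:2105.02427, 2021.

[2] B. A. Francis, "The linear multivariable regulator problem," *SIAM J. Control Optim.*, vol. 15, 1977.

[3] Y. Su and J. Huang, "Cooperative output regulation of linear multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] S. Zuo, Y. Zhang, and Y. Wang, "Resilient containment control of heterogeneous multi-agent systems against unbounded sensor and actuator attacks," arXiv:2301.07823, 2023.

[5] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems, Part I: Models and fundamental limitations," arXiv:1202.6144, 2012.

[6] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," arXiv:1205.5073, 2012.

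[7] A. Stafström, D. Arnström, A. Miksits, and D. Umsonst, "Peak bounds for the estimation error under sensor attacks," arXiv:2602.04568, 2026.

[8] G. Goel and B. Hassibi, "Measurement-feedback control with optimal data-dependent regret," arXiv:2209.06425, 2022.

[9] Z. Gao and D. W. C. Ho, "Proportional multiple-integral observer design for descriptor systems with measurement output disturbances," *IEE Proc. Control Theory Appl.*, vol. 151, no. 3, 2004.

[10] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

[11] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[12] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. IEEE Conf. Decision and Control*, 1999.

[13] G. Zhai, B. Hu, K. Yasuda, and A. N. Michel, "Stability analysis of switched systems with stable and unstable subsystems: An average dwell time approach," *Int. J. Systems Science*, vol. 32, 2001.
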